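# The Minimal Width of End-to-End Networks for Metric Space-Valued Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-to-end metric regression (E2M) predicts an element of a metric space as a weighted Fréchet mean of $n$ anchors, with weights computed by a softmax network. Zhou, Iao and Müller proved a universal approximation theorem for this model in compact spaces, with no bound on the network. We determine the width that is required. For inputs in $\mathbb R^p$ and anchors in a ball of radius $R$ of a Hadamard space, the worst-case minimal width for uniform error $\epsilon$ is of exact order $p+\min\{n,R^2/\epsilon^2\}$. Its supremum over $n$ is $(2+o(1))R^2/\epsilon^2$ when $p=o(R^2/\epsilon^2)$. The upper bound needs no compactness, dimension bound or smoothness, and it applies to the true conditional Fréchet mean when the anchors are sampled outputs. For general metric spaces, we bound both width and depth under a condition weaker than that of the original theorem.

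## 1 Introduction

Distributions, networks and covariance matrices are now common outputs in regression problems. Such objects can be compared through a metric, but in general they cannot be added. The E2M model of Zhou, Iao and Müller (2026) handles this by letting a network $w_\theta$ assign weights to the training outputs $Y_1,\dots,Y_n$, called anchors. Its prediction is the weighted Fréchet mean $m_\theta(x)=\mu(w_\theta(x))$.

Their universal approximation theorem assumes that the output space is compact, that all weighted Fréchet means are unique, and that the target has the form $m=\mu\circ w$ with $w$ continuous. It concludes that some $m_\theta$ is uniformly close to $m$ on the unit ball, and that some $m_\theta$ is close to $m$ in probability. The proof approximates all $n$ coordinates of $w$. Yet their experiments use at most 128 neurons per layer for as many as 2000 anchors, and such a network reaches only a low-dimensional family of weight vectors. This raises the question of how wide the network has to be.

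This paper makes three contributions.

- **General metric spaces.** We replace compactness and uniqueness by a weaker growth condition, and dispense with the continuous weight function $w$. We give explicit bounds on width and depth in which $n$ does not appear (Theorem 1).
- **Hadamard spaces.** We show that width $2(R/\epsilon+\sqrt{p+4})^2+p+6$ always suffices (Theorem 2). The same width approximates the true conditional Fréchet mean for all large samples (Corollary 1). The main tool is an approximate Carathéodory theorem for continuous families, in which the number of parameters enters additively.
- **Optimality.** We prove matching lower bounds in $p$, $n$ and $R/\epsilon$, including the leading constant 2 (Theorem 3).

## 2 Related Work

**Approximation of metric space-valued maps.** Kratsios et al. (2023) and Acciaio et al. (2024) prove quantitative theorems for Hölder-type maps, with reconstruction points chosen to suit the target and the accuracy. Yuan and Xia (2026) extend E2M to operators and bound the error for a fixed dictionary by the distance from the target to its nearest anchor. In our setting the anchors are prescribed and may all be far from the target. Kim et al. (2025) prove universality and risk bounds for a different output layer with signed weights, under Sobolev smoothness. Matabuena et al. (2026) fit one network per anchor. To our knowledge, no earlier work bounds the width of E2M uniformly over anchors and continuous targets, or determines its minimal width.

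**Narrow networks and the softmax bottleneck.** The minimal width for Euclidean outputs grows with the output dimension (Hanin and Sellke, 2017; Park et al., 2021). Applied to $w$, these results give a width of about $p+n$. The rank restriction on a softmax layer is known as the softmax bottleneck (Yang et al., 2018). Sparse outputs escape it because cyclic polytopes are neighborly (Gale, 1963; Grivas et al., 2024; Zucchet et al., 2026). Our Lemma 1 combines this known device with the hat functions used by Yarotsky (2018) and the register construction of Kidger and Lyons (2020). Lower bounds for representing weight vectors do not transfer to E2M, because very different weights can have the same Fréchet mean.

**Sparse barycenters.** In a Hilbert space, a single mean can be approximated with $O(R^2/\epsilon^2)$ anchors, by Maurey's lemma (Pisier, 1981) or the Frank–Wolfe method (Clarkson, 2010). For Hadamard spaces, see the sampling bounds of Brunel and Serres (2025). Uniform approximation requires sparse weights that vary continuously with the input, and interpolating pointwise solutions costs a factor $p+1$. Lemma 2 removes this factor. Its basic move, along a direction of negative curvature orthogonal to a few constraints, comes from discrepancy theory (Beck and Fiala, 1981; Pesenti and Vladu, 2023). We make this move continuously for all inputs at once.

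## 3 Preliminaries

Let $Y_1,\dots,Y_n$ be points of a metric space $(\Omega,d)$ with $D=\max_{i,j}d(Y_i,Y_j)>0$, and let $\Delta\subset\mathbb R^n$ be the probability simplex. A vector is *$s$-sparse* if at most $s$ of its coordinates are nonzero. For $w\in\Delta$, put
$$F_w(y)=\sum_{i=1}^n w_id^2(y,Y_i),\qquad V(w)=\inf_{y\in\Omega}F_w(y),\qquad G(y,w)=F_w(y)-V(w).$$
Throughout, $F_w$ has a unique minimizer $\mu(w)$. We write $\mathcal M=\mu(\Delta)$.

Since $V(w)\le D^2$, each point of $\mathcal M$ is within $D$ of some anchor and within $2D$ of all of them. Hence $\operatorname{diam}\mathcal M\le3D$, and $d^2(\cdot,Y_i)$ is $4D$-Lipschitz on $\mathcal M$. The gap $G(y,w)=\max_{z\in\mathcal M}\{F_w(y)-F_w(z)\}$ is continuous on $\Omega\times\Delta$ and convex in $w$. For $y,y'\in\mathcal M$,
$$|G(y,w)-G(y',w')|\le4D\,d(y,y')+4D^2\|w-w'\|_1.\tag{1}$$

A *Hadamard space* is a complete CAT(0) space. In such a space Fréchet means exist and are unique, and the variance and quadruple inequalities hold (Sturm, 2003, Propositions 4.3, 4.4 and 2.4):
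$$G(y,w)\ge d^2(y,\mu(w)),\tag{2}$$
$$d^2(y,u)-d^2(y,v)-d^2(z,u)+d^2(z,v)\le2\,d(y,z)\,d(u,v).\tag{3}$$
The variance inequality also holds for general distributions with finite second moment.

**Example 1 (Distributions and networks).** Univariate distributions with the 2-Wasserstein metric form a Hadamard space, which is neither compact nor finite-dimensional. Graph Laplacians with the Frobenius metric also form a Hadamard space.

**Example 2 (Positive-definite matrices).** The affine-invariant metric gives a Hadamard space. The Bures–Wasserstein metric does not. However, if the eigenvalues of the anchors lie in a compact subinterval of $(0,\infty)$, then (2) holds with a factor $c>0$ on the right that depends only on the interval (Chewi et al., 2020).

## 4 Methodology

An E2M network has the form
$$w_\theta(x)=\operatorname{softmax}(A\phi(x)+b),\qquad m_\theta=\mu\circ w_\theta.$$
Here $\phi(x)\in\mathbb R^r$ is the last hidden layer of a fully connected ReLU network, $A$ has rows $a_1,\dots,a_n\in\mathbb R^r$, and $b\in\mathbb R^n$. The *width* is the size of the largest hidden layer. The *depth* is the number of hidden layers, which is at least one.

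Our constructions have two stages. We first find a continuous weight function with sparse values and a small gap $G(m(x),\cdot)$. We then approximate it by a network whose width is governed by the sparsity.

## 5 Theory

We treat general metric spaces first, then Hadamard spaces, and then lower bounds. All proofs are in Appendix A. The symbol $C_p$ denotes a constant that depends only on $p$.

**Assumption 1.** There is a nondecreasing function $\psi$, with $\psi(0)=0$ and $\psi(t)>0$ for $t>0$, such that $G(y,w)\ge\psi(d(y,\mu(w)))$ for all $y\in\Omega$ and $w\in\Delta$.

The hypotheses of Zhou et al. (2026) imply this assumption. Indeed, $\mu$ is then continuous by their Lemma 1, so compactness makes
$$\psi(t)=\min\big[1,\ \inf\{G(y,w):d(y,\mu(w))\ge t\}\big]$$
positive for $t>0$. The assumption also holds in every Hadamard space. By (1), it implies that $\mu$ is continuous.

The following lemma carries out the second stage.

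**Lemma 1.** *Let $K\subset\mathbb R^p$ be compact, let $w:K\to\Delta$ be continuous with $s$-sparse values, and let $\delta>0$. There is a network of width at most $\min\{2s,n\}+p+2$ with $\sup_K\|w_\theta-w\|_1\le\delta$.*

*If $\|w(x)-w(x')\|_1\le\delta/(4p+4)$ whenever $\|x-x'\|_\infty\le2h$, its depth can be taken to be at most $C_p(1+\operatorname{diam}(K)/h)^p$.*

Put $\zeta_j=\sup_{0\le t\le3D}\{4Dt-j\psi(t)\}$. Then $\zeta_j\to0$, so there is a least integer $k=k(\epsilon)\ge1$ with $k^{-1}\sum_{j=0}^{k-1}\zeta_j\le\psi(\epsilon)/2$.

**Theorem 1.** *Suppose Assumption 1 holds. Let $K\subset\mathbb R^p$ be compact, let $m:K\to\mathcal M$ be continuous, and let $\epsilon>0$. There is a network of width at most $2(p+1)k(\epsilon)+p+2$ such that*
$$\sup_{x\in K}d(m_\theta(x),m(x))<\epsilon.$$
*If $d(m(x),m(x'))\le\psi(\epsilon)/(16D)$ whenever $\|x-x'\|_\infty\le2h$, its depth can be taken to be at most*
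$$C_p\Big(1+\frac{D^2\operatorname{diam}(K)}{h\,\psi(\epsilon)}\Big)^p.$$

Taking $m=\mu\circ w$ recovers the theorem of Zhou et al. Their statement in probability follows by choosing $K$ with $P(X\in K)>1-\delta$, and the width does not depend on $\delta$. The dependence on $\psi$ cannot be removed.

**Proposition 1.** *For every $n\ge3$ there are a compact space of diameter at most 3, $n$ anchors with unique weighted Fréchet means, and a continuous $w$, such that every network with $r\le n-2$ satisfies $\sup_{\|x\|\le1}d(m_\theta(x),\mu(w(x)))\ge1/2$.*

For Hadamard spaces, the optimal width comes from the next lemma. Write $T=\{v\in\mathbb R^n:\sum_iv_i=0\}$.

**Lemma 2 (Continuous sparsification).** *Let $K\subset\mathbb R^p$ be compact and let $\Phi(x,w)=\langle c(x),w\rangle+f(w)$. Here $c:K\to\mathbb R^n$ is continuous, and $f$ is $C^\infty$ near $\Delta$ in its affine hull. Let $s\le n$ and $\kappa>0$. Suppose that for every $w\in\Delta$ and every set $S$ of $s$ indices, there is a $(p+3)$-dimensional subspace of $T$, consisting of vectors supported in $S$, on which*
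$$\nabla^2f(w)(v,v)\le-2\kappa\|v\|_2^2.$$
*Then for every continuous $w^0:K\to\Delta$ and every $\delta>0$, there is a continuous $w^*:K\to\Delta$ with $s$-sparse values such that $\Phi(x,w^*(x))\le\Phi(x,w^0(x))+\delta$ on $K$.*

To allow targets outside $\mathcal M$, define $\gamma_n(y)=\min_{w\in\Delta}G(y,w)$. This function vanishes exactly on $\mathcal M$. Also define
$$s(\rho)=\big\lfloor(\rho+\sqrt{p+4})^2\big\rfloor+2.$$

**Theorem 2.** *Let $\Omega$ be a Hadamard space, with the anchors in a closed ball of radius $R$. Let $K\subset\mathbb R^p$ be compact, let $m:K\to\Omega$ be continuous, and let $\epsilon>0$. There is a network of width at most $\min\{2s(R/\epsilon),n\}+p+2$ such that*
$$d^2(m_\theta(x),m(x))<\gamma_n(m(x))+\epsilon^2\qquad\text{for all }x\in K.$$
*In particular, the uniform error is less than $\epsilon$ if $m(K)\subset\mathcal M$. This last conclusion also holds in any metric space satisfying Assumption 1 with $\psi(t)=ct^2$, with $R$ replaced by $4D/c$.*

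The last statement covers the Bures–Wasserstein metric of Example 2. When the anchors are sampled, no representation of the target in terms of them needs to be assumed.

**Corollary 1.** *Let $(X,Y)$ be a random pair, with $X\in\mathbb R^p$ and with $Y$ in a closed ball of radius $R$ of a separable Hadamard space. Suppose that*
$$m(x)=\arg\min_yE[d^2(y,Y)\mid X=x]$$
*has a version that is continuous on the support of $X$. Let the anchors be independent copies of $Y$. Almost surely, for every $\epsilon>0$, every compact subset $K$ of that support and all sufficiently large $n$, some network of width at most $2s(R/\epsilon)+p+2$ satisfies $\sup_Kd(m_\theta,m)<\epsilon$.*

Our lower bounds already hold in the setting of the original theorem.

**Definition 1 (Minimal width).** Fix $R>0$. Consider all compact Hadamard spaces, all choices of $n$ anchors in a closed ball of radius $R$, and all continuous $w$. Let $W(p,n,\epsilon)$ be the least integer such that, in each case, some network of at most that width satisfies $\sup_{\|x\|\le1}d(m_\theta(x),\mu(w(x)))<\epsilon$.

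**Theorem 3.** *(i) There are absolute constants $c,C>0$ such that, for $p\ge1$, $n\ge2$ and $\epsilon\le R/2$,*
$$c\Big(p+\min\Big\{n,\frac{R^2}{\epsilon^2}\Big\}\Big)\le W(p,n,\epsilon)\le C\Big(p+\min\Big\{n,\frac{R^2}{\epsilon^2}\Big\}\Big).$$
*(ii) If $R/\epsilon\to\infty$ and $p=o(R^2/\epsilon^2)$, then*
$$\sup_nW(p,n,\epsilon)=(2+o(1))\frac{R^2}{\epsilon^2}.$$

**Remark.** The lower bounds $c\min\{n,R^2/\epsilon^2\}$ and $(2-o(1))R^2/\epsilon^2$ are proved for the size $r$ of the last hidden layer, with $\phi$ an arbitrary function. Wider earlier layers or other activation functions cannot improve them.

## 6 Discussion

In a Hadamard space, the width that E2M needs stops growing once the number of anchors exceeds a constant multiple of $p+R^2/\epsilon^2$. A network of fixed width can therefore reach a fixed accuracy for arbitrarily large samples, whatever the dimension of the outputs. Proposition 1 shows that compactness and uniqueness alone do not give this property.

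These results concern expressive power and do not show that training finds the networks constructed here. The output layer still has $n(r+1)$ parameters, which may be large in magnitude. We bound the depth in Theorem 1, but not at the optimal width of Theorem 2. Finally, the order in Theorem 3 is attained in Euclidean spaces, whereas our example for the constant 2 is a singular space. We do not know the best constant for Hilbert spaces.

## Appendix A. Proofs

We use the nodal basis of the Kuhn triangulation with mesh $h$ (see Yarotsky, 2018):
$$\chi_v(x)=\Big(1-\max_j\frac{(x_j-v_j)_+}{h}-\max_j\frac{(v_j-x_j)_+}{h}\Big)_+,\qquad v\in h\mathbb Z^p.$$
These functions sum to one, and at most $p+1$ of them are nonzero at any point. Each is $2/h$-Lipschitz for $\|\cdot\|_\infty$ and vanishes unless $\|x-v\|_\infty<h$.

We keep only those $v$ for which $\chi_v$ is not identically zero on $K$. There are at most $C_p(1+\operatorname{diam}(K)/h)^p$ of them. For each, fix $x_v\in K$ with $\chi_v(x_v)>0$. Then $\chi_v(x)>0$ implies $\|x-x_v\|_\infty\le2h$.

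### A.1 Proof of Lemma 1

If $n\le2s$, take $r=n$ and $A=I$. Otherwise take $r=2s$ and $a_i=(i,i^2,\dots,i^{2s})$.

Every $s$-sparse $u\in\Delta$ is a limit of vectors $\operatorname{softmax}(Az)$. This is clear in the first case. In the second, let $S$ be the support of $u$, and let $L$ be the polynomial of degree less than $|S|$ with $L(i)=\log u_i$ on $S$. The logits
$$L(i)-\Lambda\prod_{j\in S}(i-j)^2,\qquad i=1,\dots,n,$$
have the form $Az$ up to an additive constant. Their softmax tends to $u$ as $\Lambda\to\infty$.

Take $h$ as in the statement; it exists by uniform continuity. Choose $z_v$ so that $q_v=\operatorname{softmax}(Az_v)$ satisfies $\|q_v-w(x_v)\|_1\le\delta/(4p+4)$, and put $z(x)=\sum_v\chi_v(x)z_v$. Then $\operatorname{softmax}(Az(x))=g/\|g\|_1$, where $g_i=\prod_vq_{v,i}^{\chi_v(x)}$. A geometric mean lies between its smallest and largest terms, so
$$\|g-w(x)\|_1\le\sum_{v:\chi_v(x)>0}\|q_v-w(x)\|_1\le\delta/2.$$
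Normalizing $g$ at most doubles this error.

It remains to compute $z(x)$. Use $p$ neurons to carry $x$ and $r$ neurons to carry the partial sums, adding constants so that all these values are positive on $K$. Two more neurons compute the two maxima in $\chi_v$ over $p$ layers, using $\max(t,t')=t'+(t-t')_+$. One further layer computes $\chi_v$, and the next adds $\chi_vz_v$ to the sum. The bias $b$ removes the added constants. The width is $r+p+2$, with $p+2$ layers for each $v$. ∎

### A.2 Proof of Theorem 1

Fix $y=\mu(w)\in\mathcal M$. We run a Frank–Wolfe iteration from any $u_0\in\Delta$. Given $u_j$, put $z_j=\mu(u_j)$. Since $F_w(y)\le F_w(z_j)$, some index $i$ satisfies $d(y,Y_i)\le d(z_j,Y_i)$. Set $u_{j+1}=(ju_j+e_i)/(j+1)$, where $e_i$ is the $i$th unit vector. With $t=d(z_j,z_{j+1})$,
$$\begin{aligned}(j+1)G(y,u_{j+1})&=j\{F_{u_j}(y)-F_{u_j}(z_{j+1})\}+d^2(y,Y_i)-d^2(z_{j+1},Y_i)\\&\le jG(y,u_j)-j\psi(t)+4Dt\\&\le jG(y,u_j)+\zeta_j.\end{aligned}$$
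For $k=k(\epsilon)$, the vector $u_k$ is therefore $k$-sparse and satisfies $G(y,u_k)\le\psi(\epsilon)/2$.

Take $h$ as in the statement, and let $u^v$ be the vector obtained in this way for $y=m(x_v)$. The function $w^*=\sum_v\chi_vu^v$ has $(p+1)k$-sparse values. Convexity and (1) give $G(m(x),w^*(x))\le3\psi(\epsilon)/4$.

Apply Lemma 1 with $\delta=\psi(\epsilon)/(32D^2)$. By (1), $G(m(x),w_\theta(x))<\psi(\epsilon)$, so $d(m_\theta(x),m(x))<\epsilon$ on $K$. The supremum is attained, by continuity.

For the depth, note that $w^*$ is $4(p+1)/h$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. Lemma 1 therefore applies with mesh $h\delta/\{32(p+1)^2\}$. ∎

### A.3 Proof of Proposition 1

Let $\Omega=\Delta$ and $Y_i=e_i$, and define
$$d(u,v)=\min\Big\{2n\|u-v\|_2,\ \min_i\big(\|u-e_i\|_2+\|v-e_i\|_2\big)\Big\}.$$
We have $d(u,v)\ge\|u-v\|_2$, and the second term in the minimum is 1-Lipschitz in each argument for $\|\cdot\|_2$. These two facts give the triangle inequality. The metric $d$ induces the usual topology, and $d(u,e_i)=\|u-e_i\|_2$. Hence $\mu(u)=u$.

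Let $w(x)$, as a function of $x_1\in[-1,1]$, pass through all elements of $\Delta$ that are proportional to a vector in $\{1,2\}^n$.

If $r\le n-2$, there is a nonzero $\lambda\in T$ with $\sum_i\lambda_ia_i=0$ and $\sum_i\lambda_ib_i\ge0$. Every output $q$ of the network then satisfies $\sum_i\lambda_i\log q_i\ge0$. So $q_i\ge q_j$ for some $i,j$ with $\lambda_i>0>\lambda_j$.

Let $u\in\Delta$ be proportional to 2 where $\lambda$ is negative and to 1 elsewhere. Then $u_j-u_i\ge1/(2n)$, so $\|q-u\|_2\ge1/(4n)$. All coordinates of $u$ are at most $1/2$, so $u$ has Euclidean distance at least $1/2$ from every anchor. Thus $d(q,u)\ge1/2$. ∎

### A.4 Proof of Lemma 2

By uniform approximation, we may assume that $c$ and $w^0$ are Lipschitz. Gradients and Hessians are taken in $w$, along $T$.

**Step 1: a concave substitute for the size of the support.** Choose $\eta>0$ so small that:

- $n\sqrt\eta<1$;
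- $(s+1)/(1+\sqrt\eta)>s+1/4$;
- $\Phi$ changes by at most $\delta/3$ when $w$ moves by at most $2n\sqrt\eta$ in $\ell_1$.

Define the smooth concave function
$$N(w)=\sum_{i=1}^n\frac{w_i}{w_i+\eta}.$$
Each summand is below 1, and it is below $\eta$ when $w_i<\eta^2$. It exceeds $1/(1+\sqrt\eta)$ when $w_i>\sqrt\eta$. This gives two implications:

(a) If $N(w)\ge s$, at least $s$ coordinates of $w$ are at least $\eta^2$.

(b) If $N(w)\le s+1/4$, at most $s$ coordinates of $w$ exceed $\sqrt\eta$.

Replace $w^0$ by $(1-n\eta^2)w^0+\eta^2(1,\dots,1)$. This costs at most $\delta/3$ in $\Phi$, and all coordinates are now at least $\eta^2$.

**Step 2: admissible directions.** Choose three constants, in this order:

- $h\in(0,\eta^2/4)$ such that $\nabla^2f$ changes by at most $\kappa/2$ in operator norm between points of $\Delta$ at Euclidean distance at most $h$;
- an integer $J$ with $J\kappa h^2/4>\max\Phi-\min\Phi+1$, the extrema being over $K\times\Delta$;
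- $\xi>0$ with $Jh\xi<\min\{\delta/3,\eta^2/4\}$. In particular, $Jh\xi<1/4$.

For $\Lambda>0$, consider the quadratic form on $T$
$$Q_{x,w}(v)=-\nabla^2f(w)(v,v)-\kappa\|v\|_2^2-\Lambda\Big\{\langle\nabla\Phi(x,w),v\rangle^2+\langle\nabla N(w),v\rangle^2+\sum_i(\eta^2-w_i)_+v_i^2\Big\}.$$
The Hessian of $f$ is bounded on $\Delta$. We can therefore fix $\Lambda$ so large that $Q_{x,w}(v)\ge0$ and $\|v\|_2\le1$ imply
$$\begin{gathered}\nabla^2f(w)(v,v)\le-\kappa\|v\|_2^2,\qquad|\langle\nabla\Phi,v\rangle|\le\xi,\qquad|\langle\nabla N,v\rangle|\le\xi,\\|v_i|\le\xi\quad\text{whenever }w_i\le\eta^2/2.\end{gathered}\tag{4}$$

Suppose that $N(w)\ge s$. Apply the hypothesis to $s$ coordinates given by (a). Within the resulting subspace, impose $\langle\nabla\Phi,v\rangle=\langle\nabla N,v\rangle=0$. This leaves a subspace of dimension at least $p+1$ on which $Q_{x,w}(v)\ge\kappa\|v\|_2^2$. Hence $Q_{x,w}$ has at least $p+1$ eigenvalues that are at least $\kappa$.

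**Step 3: choosing the directions continuously.** Let $w:K\to\Delta$ be Lipschitz, and let $B=\{x\in K:N(w(x))\ge s\}$. We claim that there is a Lipschitz $v:K\to T$ such that
$$\|v(x)\|_2\le1\ \text{ and }\ Q_{x,w(x)}(v(x))\ge0\ \text{ on }K,\qquad\|v(x)\|_2=1\ \text{ on }B.\tag{5}$$

Let $Q^+(x)$ be the positive part of the symmetric operator representing $Q_{x,w(x)}$. Taking positive parts is 1-Lipschitz in the Frobenius norm, so $Q^+$ is $L$-Lipschitz for some $L$.

Cover $B$ by $O(t^{-p})$ balls of radius $t$ with centers in $B$. Suppose that $g\in T$, $\|g\|_2\le1$, and $Q^+(x)g=0$ for some $x\in B$. Then $\|Q^+(x')g\|_2\le Lt$ at one of the centers $x'$. By Step 2, for each center the set of such $g$ has volume $O(t^{p+1})$, uniformly in the center. The total volume is $O(t)$.

Letting $t\to0$, we find $g$ with $Q^+(x)g\ne0$ for every $x\in B$. Since $B$ is compact, we may rescale $g$ so that $\|Q^+(x)g\|_2\ge1$ on $B$. Then
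$$v(x)=\frac{Q^+(x)g}{\max\{1,\|Q^+(x)g\|_2\}}$$
satisfies (5), because a quadratic form is nonnegative on the range of its positive part.

**Step 4: iteration.** For $j=0,\dots,J-1$, let $v^j$ be the field given by Step 3 for $w^j$, and set $w^{j+1}=w^j+hv^j$.

A coordinate above $\eta^2/2$ remains above $\eta^2/4$ after one step. By (4), any other coordinate moves by at most $h\xi$. By induction, $w_i^j\ge\eta^2/4-jh\xi>0$. Thus every $w^j$ is a Lipschitz map into $\Delta$, and the iteration is well defined.

By (4), Taylor's formula and the concavity of $N$,
$$\Phi(x,w^{j+1}(x))\le\Phi(x,w^j(x))+h\xi-\tfrac14\kappa h^2\|v^j(x)\|_2^2,\tag{6}$$
$$N(w^{j+1}(x))\le N(w^j(x))+h\xi.\tag{7}$$

Fix $x$. If $N(w^j(x))\ge s$ for all $j<J$, then (5) and (6) force $\Phi$ to fall by more than $\max\Phi-\min\Phi$, which is impossible. So $N(w^j(x))<s$ for some $j<J$. Then (7) gives $N(w^J(x))<s+1/4$. This holds for every $x$, with the same $J$.

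Finally, let $w^*(x)\in\Delta$ be proportional to the vector with coordinates $(w_i^J(x)-\sqrt\eta)_+$. The function $w^*$ is continuous, has $s$-sparse values by (b), and is within $2n\sqrt\eta$ of $w^J$ in $\ell_1$. The initial replacement, the iteration and this last operation each increase $\Phi$ by at most $\delta/3$. ∎

### A.5 Proof of Theorem 2

Put $\rho=R/\epsilon$ and $s=s(\rho)$, and let $\delta>0$ be small. Let $u^v$ minimize $G(m(x_v),\cdot)$, and put $w^0=\sum_v\chi_vu^v$. For a small enough mesh, convexity and uniform continuity give
$$G(m(x),w^0(x))\le\gamma_n(m(x))+\delta\qquad\text{on }K.$$
If $s\ge n$, Lemma 1 and (2) finish the proof. Assume from now on that $s<n$.

**Step 1: a bound on the Hessian.** Add the center of the ball as an auxiliary anchor $Y_0$, and extend $F$, $V$ and $\mu$ to the enlarged simplex $\bar\Delta$. Let $v=e_i-e_0$ and $t>0$, with $w\pm tv\in\bar\Delta$, and put $z=\mu(w)$. By (3), the function $H=d^2(\cdot,Y_i)-d^2(\cdot,Y_0)$ is $2R$-Lipschitz. Together with (2), this gives, for all $y$,
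$$F_{w\pm tv}(y)\ge V(w)\pm tH(z)+d^2(y,z)-2Rt\,d(y,z)\ge V(w)\pm tH(z)-R^2t^2.$$
Hence
$$2V(w)-V(w+tv)-V(w-tv)\le2R^2t^2.\tag{8}$$

Let $U$ be a random vector with a smooth density, compactly supported in the relative interior of $\bar\Delta$. For small $\sigma>0$, the function
$$f_0(w)=-E\,V((1-\sigma)w+\sigma U)$$
is smooth and convex near $\bar\Delta$, and $|f_0+V|\le\delta$ on $\bar\Delta$.

For $w\in\Delta$, define the $n\times n$ matrix $B_{ij}=\nabla^2f_0(w)(e_i-e_0,e_j-e_0)$. It is positive semidefinite, and $B_{ii}\le2R^2$ by (8). Every $v\in T$ equals $\sum_iv_i(e_i-e_0)$, so $\nabla^2f_0(w)(v,v)=v^\top Bv$ on $T$.

**Step 2: a penalty on small weights.** Set
$$j=\lceil\rho\sqrt{p+4}\rceil,\qquad\ell=p+4+j,\qquad k=\lfloor\rho^2+\rho\sqrt{p+4}\rfloor+1,\qquad\lambda_0=2R^2\ell/j.$$
Then $k+\ell\le s$, and
$$\frac{\lambda_0}{2k}\le\epsilon^2\,\frac{\rho^2+\rho\sqrt{p+4}}{k}<\epsilon^2.$$
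Choose $\lambda>\lambda_0$ and $\tau>1/k$ with $\lambda\tau/2<\epsilon^2$. These choices do not depend on $\delta$.

Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1/k]$ and to 0 on $[\tau,\infty)$. Define
$$\Pi(w)=\frac\lambda2\sum_{i=1}^nw_i(\tau-w_i)\,\omega(w_i).$$
Then $0\le\Pi\le\lambda\tau/2$ on $\Delta$.

Fix $w\in\Delta$ and a set of $s$ indices. Fewer than $k$ coordinates of $w$ exceed $1/k$, so the set contains $\ell$ indices with $w_i\le1/k$. On these coordinates, the Hessian of $\Pi$ is $-\lambda I$. The corresponding principal submatrix of $B$ has trace at most $2R^2\ell=j\lambda_0$. At least $\ell-j=p+4$ of its eigenvalues are therefore at most $\lambda_0$.

Intersect the span of their eigenvectors with $T$. This gives a subspace of dimension at least $p+3$ on which
$$\nabla^2(f_0+\Pi)(w)(v,v)\le-(\lambda-\lambda_0)\|v\|_2^2.$$

**Step 3: conclusion.** Lemma 2 applies to $\Phi(x,w)=F_w(m(x))+f_0(w)+\Pi(w)$. It gives a continuous $w^*$ with $s$-sparse values such that
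$$G(m(x),w^*(x))\le\Phi(x,w^*(x))+\delta\le\Phi(x,w^0(x))+2\delta\le\gamma_n(m(x))+\lambda\tau/2+4\delta.$$
Take $\delta$ with $\lambda\tau/2+5\delta<\epsilon^2$. By Lemma 1 and uniform continuity, a network of the stated width satisfies
$$G(m(x),w_\theta(x))<\gamma_n(m(x))+\epsilon^2\qquad\text{on }K.\tag{9}$$
Now apply (2).

For the last assertion, note that the proof of (9) used the Hadamard property only through (8). Take $Y_0=Y_1$. Then $H$ is $8D$-Lipschitz on $\mathcal M$, which contains all minimizers. Since $cu^2-8Dtu\ge-16D^2t^2/c$ for all $u$, inequality (8) holds with $R=4D/\sqrt c$. Apply (9) with $\sqrt c\,\epsilon$ in place of $\epsilon$, and then use Assumption 1. ∎

### A.6 Proof of Corollary 1

Almost surely, the sequence of anchors is dense in the support of $Y$. We work on this event. Let $\mathcal B$ be the given ball and $\nu_x$ the conditional law of $Y$.

For $P_X$-almost every $x$, the law $\nu_x$ is carried by the support of $Y$ and has Fréchet mean $m(x)$. Such points $x$ are dense in the support of $X$. The variance inequality, applied at the center of $\mathcal B$, shows that $\mathcal B$ contains $\mathcal M$ and these points $m(x)$.

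Fix such an $x$. Moving each point to a nearest anchor turns $\nu_x$ into a weight vector $w$ with
$$\sup_{y\in\mathcal B}\Big|F_w(y)-\int d^2(y,u)\,\nu_x(du)\Big|\le4R\int\min_{i\le n}d(u,Y_i)\,\nu_x(du).$$
The right side tends to zero by dominated convergence, and $\gamma_n(m(x))$ is at most twice this quantity.

All the functions $\gamma_n$ are $4R$-Lipschitz on $\mathcal B$, and $m$ is continuous. Hence $\gamma_n\circ m\to0$ on the whole support of $X$, uniformly on compact sets.

Finally, choose $\epsilon'<\epsilon$ with $s(R/\epsilon')=s(R/\epsilon)$. This is possible because $s$ is right-continuous. Apply Theorem 2 with $\epsilon'$. ∎

### A.7 Proof of Theorem 3

Both upper bounds follow from Theorem 2. For the lower bounds, rescale so that $R=1$. Write $u_S\in\Delta$ for the uniform weights on a nonempty set $S\subset\{1,\dots,n\}$. Let $w^\dagger(x)$ be a continuous function of $x_1\in[-1,1]$ that passes through every $u_S$.

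**Part (i).** Let $\Omega=\Delta$ with the Euclidean metric and $Y_i=e_i$, so that $\mu(w)=w$.

If the first hidden layer has fewer than $p$ neurons, the network takes the same value at $0$ and at some unit vector. Its error for the target $(1-\|x\|^2)e_1+\|x\|^2e_2$ is then at least $1/\sqrt2$. Hence $W\ge p$.

Next consider a network for the target $w^\dagger$, and suppose that $\ell=10(r+1)\le n$. The sets
$$\{i\le\ell:\langle a_i,z\rangle+b_i>t\},\qquad z\in\mathbb R^r,\ t\in\mathbb R,$$
are the positivity sets of an affine space of functions of dimension at most $r+1$. Their VC dimension is thus at most $r+1$. By Sauer's lemma, there are at most $\sum_{j\le r+1}\binom\ell j\le2^{0.47\ell}$ of them.

A Hamming ball of radius $r+1$ obeys the same bound. So some $S\subset\{1,\dots,\ell\}$ differs from each of these sets in more than $r+1$ places. It is nonempty, because the empty set is one of them.

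For any output $q$ of the network, $\{i\le\ell:q_i>1/(2|S|)\}$ is one of these sets. Therefore
$$\|q-u_S\|_2^2\ge\frac{r+1}{4\ell^2}=\frac1{400(r+1)}.$$
It follows that $2W\ge W+1\ge\min\{n/10,\ 1/(400\epsilon^2)\}$, which proves (i).

**Part (ii).** Let $\epsilon$ be small and fix $r\ge1$. Put $s=\lceil r/2\rceil$ and $k=\lceil\epsilon^{-4}\rceil$. We construct a space and anchors with the following property. If a network with at most $r$ neurons in its last hidden layer approximates $\mu\circ w^\dagger$ within $\epsilon$, then
$$s\ge(1-C\epsilon^{1/8})\,\epsilon^{-2}\tag{10}$$
for an absolute constant $C$. Taking the largest $r$ that violates (10) then proves (ii). By adding idle neurons, we may assume that the last hidden layer has exactly $r$ of them.

**Step 1: a set system.** For $n$ labelled points in general position in $\mathbb R^{r+1}$, let $\mathcal H$ be the family of index sets of size at most $k^2$ that a hyperplane strictly separates from the remaining points. We use two facts, with constants that depend only on $r$ and $k$.

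- Each such family has at most $C_1n^{\lfloor(r+1)/2\rfloor}=C_1n^s$ members (Clarkson and Shor, 1989).
- There are at most $n^{C_2n}$ such families. Goodman and Pollack (1986) prove this bound for order types, and the order type determines $\mathcal H$. Indeed, by Kirchberger's theorem, separability is decided by the Radon partitions of $r+3$ points, which Cramer's rule expresses through orientations.

Say that $\mathcal H$ *catches* a set $S$ if some member of $\mathcal H$ contains more than $s$ points of $S$. A uniformly random $k$-subset of $\{1,\dots,n\}$ is caught with probability at most
$$C_1n^s\binom{k^2}{s+1}(k/n)^{s+1}=C_3/n.$$

Draw $J=\lceil3C_2\rceil n$ such subsets independently. The probability that some family catches at least half of them is at most $n^{C_2n}2^J(C_3/n)^{J/2}$. This tends to zero as $n\to\infty$.

An *$\ell$-cycle* consists of distinct draws $S_1,\dots,S_\ell$ and distinct indices $i_1,\dots,i_\ell$ with $i_t,i_{t+1}\in S_t$ for all $t$, where $i_{\ell+1}=i_1$. The expected number of $\ell$-cycles is at most $(Jk^2/n)^\ell$, which is bounded in $n$. With probability tending to one, there are thus fewer than $J/2$ cycles of lengths 2, 3 and 4. Delete one set from each, as in Erdős's deletion method.

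For large $n$, we obtain a system $\mathcal S$ of $k$-sets with two properties. It has no cycles of length 2, 3 or 4. Moreover, every family $\mathcal H$ fails to catch some $S\in\mathcal S$.

**Step 2: the space.** For each $S\in\mathcal S$, take the Euclidean space $E_S=\mathbb R\times\mathbb R^S$ and its unit sphere $\Sigma_S$. Mark the points
$$y_{S,i}=(\sqrt\epsilon,\ \sqrt{1-\epsilon}\,e_i)\in\Sigma_S,\qquad i\in S.$$
Any two of them are at angle $\alpha=\arccos\epsilon\ge2\pi/5$.

Glue the spheres by identifying all $y_{S,i}$ with the same $i$ to a single point $Y_i$. An index in no set contributes an isolated point $Y_i$. Call the result $\Sigma$, and let $\angle$ be its path metric truncated at $\pi$. Let $\Omega$ be the closed unit ball about the apex of the Euclidean cone over $\Sigma$, so that
$$d^2(tu,t'u')=t^2+t'^2-2tt'\cos\angle(u,u').$$

We use three results from Bridson and Haefliger (1999):

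- Gluing CAT(1) spaces at a point gives a CAT(1) space (II.11.1).
- A compact, locally CAT(1) length space is CAT(1) unless it contains an isometrically embedded circle of length less than $2\pi$ (II.4.16).
- The Euclidean cone over a CAT(1) space is CAT(0) (II.3.14).

By the first, $\Sigma$ is locally CAT(1). An isometrically embedded circle within one sphere is a great circle. Any other embedded circle yields a cycle of $\mathcal S$. It therefore visits at least five marked points and has length at least $5\alpha\ge2\pi$. So every component of $\Sigma$ is CAT(1), and hence so is $(\Sigma,\angle)$. Thus $\Omega$ is a compact Hadamard space, and the anchors are at distance 1 from the apex.

A path that leaves $\Sigma_S$ and first returns at a different marked point has length at least $4\alpha>\pi$. Hence $E_S$ embeds isometrically in the cone, as a closed convex set. Projection onto this set does not increase the distance to any of its points. It follows that $\mu(u_S)$ is the Euclidean mean
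$$\mu(u_S)=(\sqrt\epsilon,\ \sqrt{1-\epsilon}\,u_S)\in E_S.$$

**Step 3: accurate weights must be spread over $S$.** In this step all implied constants are absolute. Fix $S\in\mathcal S$ and $q\in\Delta$, and suppose that $z=\mu(q)$ is within $\epsilon$ of $\mu(u_S)$. Put $t=\sum_{j\notin S}q_j$ and $q_S=(q_i)_{i\in S}$. We claim that
$$t=O(\epsilon^{3/4}),\qquad\|q_S\|_2\le\epsilon\,(1+O(\epsilon^{1/8})).\tag{11}$$

Let $z_0=(\sqrt\epsilon,0)\in E_S$. Since $\|u_S\|_2\le\epsilon^2$, we have $d(z,z_0)\le\epsilon+\epsilon^2$. The angle between the directions of $z$ and $z_0$ is therefore $O(\sqrt\epsilon)$. Every marked point of $\Sigma_S$ is at angle $\arccos\sqrt\epsilon$ from the direction of $z_0$. Hence $z\in E_S$, with Euclidean norm $|z|=O(\sqrt\epsilon)$.

For $j\notin S$, a path in $\Sigma$ from the direction of $z$ to $Y_j$ must first reach a marked point of $\Sigma_S$, and then travel at least $\alpha$. The angle between $z$ and $Y_j$ is thus $\pi-O(\sqrt\epsilon)$, and
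$$d^2(z,Y_j)\ge(1+|z|)^2-O(\epsilon^{3/2}).\tag{12}$$

Put $\bar y=\sum_{i\in S}q_iy_{S,i}$, and define on $E_S$
$$\tilde F(y)=\sum_{i\in S}q_i|y-y_{S,i}|^2+t(1+|y|)^2=1+|y|^2-2\langle y,\bar y\rangle+2t|y|.$$
The triangle inequality gives $F_q\le\tilde F$ on $E_S\cap\Omega$, and (12) gives $F_q(z)\ge\tilde F(z)-O(t\epsilon^{3/2})$.

The minimizer of $\tilde F$ is $z^*=\beta\bar y$, where $\beta\in[0,1]$ and $|z^*|=(|\bar y|-t)_+$. The function $\tilde F-|\cdot|^2$ is convex, and $F_q(z)\le F_q(z^*)$. Therefore
$$|z-z^*|^2\le\tilde F(z)-\tilde F(z^*)=O(t\epsilon^{3/2}).\tag{13}$$

Using $t\le1$ in (13), we obtain $|z^*-z_0|=O(\epsilon^{3/4})$. In particular, $z^*\ne0$. The first coordinate of $z^*$ is $\beta(1-t)\sqrt\epsilon$, so $\beta\ge1-O(\epsilon^{1/4})$. Hence
$$t=|\bar y|-|z^*|=|z^*|(1/\beta-1)=O(\epsilon^{3/4}).$$
Inserting this bound in (13) gives $|z^*-z_0|\le\epsilon+O(\epsilon^{9/8})$. The $\mathbb R^S$-component of $z^*-z_0$ is $\beta\sqrt{1-\epsilon}\,q_S$, and (11) follows.

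**Step 4: conclusion.** Consider a network that approximates $\mu\circ w^\dagger$ within $\epsilon$. For each of its outputs $q$, the set $\{i:q_i>k^{-2}\}$ has fewer than $k^2$ elements. It is also strictly separated from its complement by a hyperplane, in the configuration of points $(a_i,b_i)\in\mathbb R^{r+1}$.

There are finitely many such sets. A small perturbation of the configuration into general position therefore keeps all of them separable, so they belong to a single family $\mathcal H$.

Choose $S\in\mathcal S$ that $\mathcal H$ does not catch. Choose $x$ in the unit ball with $w^\dagger(x)=u_S$, and put $q=w_\theta(x)$. At most $s$ coordinates of $q_S$ exceed $k^{-2}$, and the others sum to at most $1/k$. By the Cauchy–Schwarz inequality,
$$1-t=\sum_{i\in S}q_i\le\sqrt s\,\|q_S\|_2+1/k.$$
Together with (11), this proves (10). ∎

## References

B. Acciaio, A. Kratsios and G. Pammer. Designing universal causal deep learning models: the geometric (hyper)transformer. *Mathematical Finance*, 2024.

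J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

V.-E. Brunel and J. Serres. Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069, 2025.

S. Chewi, T. Maunu, P. Rigollet and A. Stromme. Gradient descent algorithms for Bures–Wasserstein barycenters. *COLT*, 2020.

K. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms*, 2010.

K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.

D. Gale. Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics* 7, 1963.

J. Goodman and R. Pollack. Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete & Computational Geometry*, 1986.

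A. Grivas, A. Vergari and A. Lopez. Taming the sigmoid bottleneck: provably argmaxable sparse multi-label classification. *AAAI*, 2024.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.

K. Kim, Y. Chen and P. Dubey. DFNN: a deep Fréchet neural network framework for learning metric-space-valued responses. arXiv:2510.17072, 2025.

A. Kratsios, C. Liu, M. Lassas, M. de Hoop and I. Dokmanić. An approximation theory for metric space-valued functions with a view towards deep learning. arXiv:2304.12231, 2023.

M. Matabuena, X. Luo and O. H. Madrid Padilla. Deep learning for random objects in metric spaces: beyond manifold assumptions. arXiv:2610.31328, 2026.

S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. *ICLR*, 2021.

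L. Pesenti and A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics* 338, 2003.

Z. Yang, Z. Dai, R. Salakhutdinov and W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*, 2018.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

W. Yuan and Y. Xia. Barycentric DeepONet for regression with functional predictors and metric-space-valued functional responses. arXiv:2612.07111, 2026.

Y. Zhou, S. I Iao and H.-G. Müller. End-to-end deep learning for predicting metric space-valued outputs. *Journal of Machine Learning Research* 27, 2026. arXiv:2509.23544.

N. Zucchet, H. D. Lee and S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.
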